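# Microscopic transport mappings, rounding, and the end of the kernel regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the weights of a random shallow ReLU network must move before the network escapes every kernel. On the Boolean cube in dimension $d$, with width $m$ and output scale $1/\sqrt m$, the critical distance per node is $\Theta(d/m^{1/4})$. Well below it, every reachable network is close to a polynomial of degree $O(\log m/\log d)$. At a constant multiple of it, the network can express any parity. With a further factor $\sqrt A$, it can express any shallow ReLU network of path norm $A$. At these distances only a vanishing fraction of activations change, so a network can be exponentially more expressive than its *neural tangent kernel (NTK)* while that kernel is nearly frozen. The construction rounds Gaussian weights onto shifted lattices. It works for inputs on any grid, and it has no analogue for Gaussian inputs or smooth activations. Lastly, on a designed family of distributions, small-step gradient descent performs the rounding itself: it moves every weight microscopically, and learns functions for which kernel methods need exponential size.

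## 1 Main result and overview

Draw standard Gaussian weights $\tilde w_j=(w_j,b_j)\in\mathbb R^{d+1}$ and uniform signs $s_j$, and move each weight to a new position $\tau_j$. The resulting network is

$$
F_\tau(x):=\frac{\epsilon}{\sqrt m}\sum_{j=1}^m s_j\Big[\sigma(\langle\tau_j,\tilde x\rangle)-\sigma(\langle\tilde w_j,\tilde x\rangle)\Big], \tag{1}
$$

where $\sigma(t)=\max\{0,t\}$, $\|x\|\le1$, $\tilde x=(x,1)$, and $\epsilon\in(0,1]$. The subtracted initial network has mean square at most $\epsilon^2$ at each input, so keeping it changes $L_2$ errors by $O(\epsilon)$. The object of study is the set of functions reachable within radius $r$, meaning with $\tau$ in

$$
\mathcal B(r):=\big\{\tau:\ \max_j\|\tau_j-\tilde w_j\|\le r\big\}.
$$

Ji, Telgarsky, and Xian (2020) proved that sufficiently wide networks are universal approximators with $r$ of order $1/(\epsilon\sqrt m)$. They obtained the weights by sampling from a *transport mapping*, and showed that (1) stays close to its linearization in $\tau$, the NTK. They asked whether ReLU networks have an approximation advantage over the NTK, which functions have rates polynomial in the dimension, and what lies beyond the NTK radius.

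It is tempting to expect kernel behavior for all $r=o(1)$. A node can change its activation at $x$ only if $|\langle\tilde w_j,\tilde x\rangle|\le r\|\tilde x\|$, an event of probability at most $r$. The tangent kernel is therefore nearly constant throughout $\mathcal B(r)$. For smooth activations the expectation is essentially correct: growing $r$ through powers of $1/m$ adds one Taylor term at a time (Bai and Lee, 2020), and each term lies in a fixed space of polynomial dimension.

**Contributions.** For the ReLU on discrete inputs, there is instead a single radius at which all shallow networks appear.

- **Above the threshold (cf. Theorem 2.1).** On any grid, a function whose Fourier coefficients have $\ell_1$ norm $A$ is approximated uniformly at radius $\mathrm{poly}\cdot\sqrt A\,m^{-1/4}$, however high its frequencies. This covers every shallow ReLU network of polynomial norm, at polynomial width.

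- **Below the threshold (cf. Theorem 3.1).** On the cube, a converse bounds the high-degree part of *every* network in $\mathcal B(r)$. For parities it matches the construction in $d$, $m$, and $\epsilon$, up to an absolute constant.

- **Gradient descent (cf. Theorem 4.1).** There are learning problems on which gradient descent from Gaussian initialization stays within a polynomially small radius, yet beats all kernel methods exponentially. The distributions are built for this purpose. They show that small weight movement during training does not imply kernel behavior.

The rest of this section states the threshold and reviews related work. Sections 2 to 4 develop the three contributions, and Section 5 lists open problems. The body explains each argument, and the appendices contain complete proofs.

### 1.1 Notation, intuition, and main result

Throughout, $c,C,d_0$ are positive absolute constants which may change between appearances, and $G$ is the standard Gaussian density on $\mathbb R$. Write $Q:=\{\pm d^{-1/2}\}^d$ for the cube, with uniform measure and parities $\chi_S(x):=\prod_{i\in S}\operatorname{sgn}(x_i)$. Let $\Pi_{>k}$ be the orthogonal projection onto the span of the parities with $|S|>k$.

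For a finite subset $X$ of a grid $q^{-1}\mathbb Z^d$, define the Fourier norm

$$
\|f\|_{\mathcal A}:=\min\Big\{\sum_l|a_l|\ :\ f(x)=\sum_l a_l\cos(\langle\xi_l,x\rangle+\theta_l)\ \text{ for all }x\in X\Big\}.
$$

Its unit ball is the convex hull of a compact symmetric spanning subset of $\mathbb R^X$, so this is a norm and the minimum is attained. Unlike the norm of Barron (1993), it places no penalty on $\|\xi_l\|$.

The mechanism is as follows. Fix a frequency $\xi$ and a tiny length $\ell$, and round a weight $w$ to the nearest point $u$ of the shifted lattice $\ell(\xi+2\pi q\mathbb Z^d)$. Then

$$
\langle u,x\rangle/\ell\ \equiv\ \langle\xi,x\rangle\pmod{2\pi}\qquad\text{for every }x\in q^{-1}\mathbb Z^d. \tag{2}
$$

The leading digits of the preactivations are still random, but their trailing digits now agree across all nodes and encode $\langle\xi,x\rangle$. A node whose preactivation is within about $\ell$ of the kink responds to those digits with amplitude about $\ell$. About $m\ell$ nodes are in this position, so together they contribute $\epsilon\sqrt m\,\ell^2$. On the cube, rounding moves a weight by about $d\ell$. A signal of unit size therefore appears at radius

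$$
r_*:=\frac{d}{\epsilon^{1/2}m^{1/4}}.
$$

**Theorem 1.1** (Simplification of Theorems 2.1 and 3.1)**.** *Let $d\ge d_0$ and $d^7/\epsilon^2\le m\le\exp(d^{1/10})$, and set $k:=\lceil 8\ln m/\ln d\rceil$.*

1. *Let $f:Q\to\mathbb R$ satisfy $\|f\|_{\mathcal A}\le A$, and set $r:=9\sqrt A\,r_*$. With probability at least $1-e^{-d}$, some $\tau\in\mathcal B(r)$ satisfies*
$$
\max_{x\in Q}|F_\tau(x)-f(x)|\le 3r\big(A+\epsilon\sqrt d\big).
$$
*One may take $A=1$ for any parity, and $A=\sqrt2\sum_l|a_l|\,\|v_l\|$ for any network $f(x)=\sum_l a_l\sigma(\langle v_l,\tilde x\rangle)$.*

2. *With probability at least $1-1/m$, for all $r\in[m^{-1/2},1]$ and all $\tau\in\mathcal B(r)$,*
$$
\|\Pi_{>k}F_\tau\|_{L_2(Q)}\le C\big((r/r_*)^2+\epsilon r\big).
$$

*In particular, if $|S|>k$, then with high probability the least radius at which $\chi_S$ can be approximated to $L_2$ error $1/2$ lies between $c\,r_*$ and $9r_*$.*

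For comparison, any $M$-dimensional space $V$ of functions on $Q$ satisfies, by Parseval's identity,

$$
\sum_S\|\mathrm{Proj}_V\chi_S\|_{L_2(Q)}^2=M. \tag{3}
$$

Hence at most $4M/3$ parities lie within distance $1/2$ of $V$. The NTK has $M\le m(d+1)$, so it needs width $\Omega(2^d/d)$ to approximate a typical parity, even with unbounded transports. With $\epsilon=1$, the network itself needs only width $d^7$ and radius $9d^{-3/4}$, while its weights have norm about $\sqrt d$.

### 1.2 Related work

**The NTK and its corrections.** The linearized view of training was developed by Jacot et al. (2018), Du et al. (2019), and Chizat et al. (2019), among others. The activation count above bounds the linearization error by $O(\epsilon\sqrt m\,r^2)$, which is small when $r\ll r_*/d$. The approximation results near initialization of Ji et al. (2020) and Amari (2020) go through the linearization, and so are subject to (3).

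The scale $m^{-1/4}$ appears in Bai and Lee (2020), who couple networks with smooth activations to a quadratic model and gain a factor of the dimension; see also Nichani et al. (2022). Their smoothness assumption excludes the ReLU. Theorem 1.1 shows that for the ReLU, the gain at this power of $m$ is exponential.

**Separations from kernels.** In fixed dimension, linearized networks attain optimal $L_2$ Sobolev rates (Liu et al., 2025). In high dimension there are many separations (Yehudai and Shamir, 2019; Allen-Zhu and Li, 2019; Ghorbani et al., 2021), and the dimension argument (3) is standard (Kamath et al., 2020). Daniely and Malach (2020) and Malach et al. (2021) prove separations for gradient descent, using distributions which leak the support of a parity. Section 4 borrows this device. These results allow substantial weight changes, or use a special model or initialization. The question here is how little movement from a Gaussian initialization suffices.

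**Arithmetic structure in weights.** Discrete initializations help in learning the full parity (Nachum and Yehudayoff, 2019; Abbe and Boix-Adserà, 2022; Abbe et al., 2024). Gaussian weights have exponentially small alignment with high-degree parities (Abbe et al., 2024; Shoshani and Shamir, 2025). That contrast is the closest precedent for (2). Goldwasser et al. (2022) hide periodic structure in random features in order to plant backdoors.

The converse below adapts the least common denominator method of Rudelson and Vershynin (2008). Characteristic functions of rounded variables are classical; see Janson (2006). Transport cost from initialization is studied as a complexity measure by Neumayer et al. (2023).

## 2 Transport mappings via rounding

This section gives the construction for an arbitrary grid. The cube is the case $q=\sqrt d$.

**Theorem 2.1.** *Let $q\ge1$, let $X\subseteq\{x\in q^{-1}\mathbb Z^d:\|x\|\le1\}$, and let $f:X\to\mathbb R$. Suppose $x\mapsto\|\tilde x\|f(x)$ has Fourier norm at most $A$, and set*
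$$
r:=\frac{7q\sqrt{dA}}{\epsilon^{1/2}m^{1/4}}.
$$
*With probability at least $1-\eta$, some $\tau\in\mathcal B(r)$ satisfies*
$$
\max_{x\in X}|F_\tau(x)-f(x)|\le 2r\Big(A+\epsilon\sqrt{\ln(2|X|/\eta)}\Big).
$$

As in Ji et al. (2020), the proof builds an infinite width network from a Fourier representation and then samples it. Here the frequency determines the *shift of a lattice*, and so it costs nothing. After the rounding in (2), a small periodic change of the bias reads out the trailing digits.

**Lemma 2.2.** *Let $\ell>0$ and $\theta\in\mathbb R$. Given a standard Gaussian $b$ and an independent uniform sign $s$, let $b'$ be the unique solution of*
$$
b'-s\ell\sin(b'/\ell-\theta)=b.
$$
*Then $|b'-b|\le\ell$, and for every $t\in\mathbb R$,*
$$
\big|\mathbb E[s\,\sigma(t+b')]-\ell^2G(t)\cos(t/\ell+\theta)\big|\le2\ell^3.
$$

The transport mapping is $(w,b)\mapsto(u,b')$. Substituting $t=\langle u,x\rangle$ and using (2) turns the cosine into exactly $\cos(\langle\xi,x\rangle+\theta)$.

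For fixed $(\xi,\theta,s)$, this mapping acts monotonically on each coordinate. It is thus the gradient of a convex function, and hence the optimal transport from the Gaussian to its image under quadratic cost.

The next lemma shows that the Fourier norm covers all shallow networks.

**Lemma 2.3.** *On any $X$ as in Theorem 2.1,*
$$
\|fg\|_{\mathcal A}\le\|f\|_{\mathcal A}\|g\|_{\mathcal A},\qquad
\|x\mapsto\sigma(\langle v,\tilde x\rangle)\|_{\mathcal A}\le\sqrt2\|v\|,\qquad
\big\|x\mapsto\|\tilde x\|\big\|_{\mathcal A}\le2\sqrt{\pi(d+1)}.
$$
*On $Q$, every parity has Fourier norm $1$.*

The first part of Theorem 1.1 follows by taking $\eta=e^{-d}$ and noting that $\|\tilde x\|=\sqrt2$ on $Q$. There are two further consequences.

**Classification.** Apply Theorem 1.1 to $\delta\chi_S$, with $\delta$ chosen so that $r=Cd^{5/2}/\sqrt m$. The error is then below $\delta$, so $\operatorname{sgn}F_\tau=\chi_S$. Thus the *sign* of the centered network (1) leaves the kernel regime already at the NTK scale $m^{-1/2}$, with a margin of order $\epsilon d^3/\sqrt m$.

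**Hardness of learning.** On the cube, a majority gate is a difference of two ReLUs with weights of norm $O(d)$. Hence any polynomial-size depth-two majority circuit is, with high probability, the sign of a polynomial-width network in $\mathcal B(\mathrm{poly}(d)\,m^{-1/4})$. A distribution-free learner for this ball would learn such circuits, even if it is given the initialization. Klivans and Sherstov (2009) show that this is impossible in polynomial time under standard lattice assumptions.

## 3 Networks below the threshold

This section shows that no way of moving the weights improves on rounding by more than a constant.

**Theorem 3.1.** *Let $d\ge d_0$ and $d\le m\le\exp(d^{1/10})$, and set $k:=\lceil8\ln m/\ln d\rceil$. With probability at least $1-1/m$, for all $r\in[m^{-1/2},1]$ and all $\tau\in\mathcal B(r)$,*
$$
\|\Pi_{>k}F_\tau\|_{L_2(Q)}\le C\epsilon\Big(r+\frac{\sqrt m\,r^2}{d^2}\Big).
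$$

The proof decomposes the ReLU into frequencies:

$$
\sigma(t)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\lambda t}{\lambda^2}\,d\lambda. \tag{4}
$$

Frequency $\lambda$ of a node $u$ correlates on $Q$ with frequency $\mu$ of a node $u'$ only when $(\lambda u\pm\mu u')/\sqrt d$ is near $\pi\mathbb Z^d$. The following lemma says that movement by $r$ cannot create such a resonance until the frequencies reach order $d/r$.

**Lemma 3.2.** *For $d,m$ as in Theorem 3.1, the following holds with probability at least $1-1/m$. Let $r\in[m^{-1/2},1]$ and $j\ne l$, and let $\|u-w_j\|\le r$ and $\|u'-w_l\|\le r$. Then:*

1. $\sqrt d/2\le\|u\|\le2\sqrt d$, $\ \|u\|_\infty\le Cd^{0.05}$, *and* $|\langle u,u'\rangle|\le Cd^{0.55}$.
2. *For all $v\in\mathbb R^2$ with $\|v\|\le d/(50r)$,*
$$
\Delta(v):=\operatorname{dist}\Big(\frac{v_1u+v_2u'}{\sqrt d},\ \pi\mathbb Z^d\Big)\ge\frac1{32}\min\{\|v\|,\sqrt d\}.
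$$

Since $\Delta$ is subadditive, distinct resonances are also separated by order $d/r$. The weight $\lambda^{-2}$ in (4) then limits their total effect to $(r/d)^2$ per node. Low frequencies produce only low degrees, because distinct nodes are nearly orthogonal.

Theorem 3.1 is the second part of Theorem 1.1. The final assertion there follows from the two parts, since $r_*\le d^{-3/4}$.

Both the discrete inputs and the kink are needed for the transition.

**Proposition 3.3.** *Let $x\sim\mathcal N(0,I_d/d)$, and let $\Pi_{>k}$ now project onto Hermite degrees above $k$. On the event of Lemma 3.2, $\|\Pi_{>k}F_\tau\|_{L_2}\le C\epsilon r$ for all $r\in[m^{-1/2},1]$ and all $\tau\in\mathcal B(r)$.*

As for the kink, suppose $\sigma$ had a bounded third derivative. Taylor's theorem would place every network of radius $O(r_*)$ within $O(d^2r_*)$ of a fixed space of dimension at most $m(d+2)^2$. For polynomial $m\ge d^{13}/\epsilon^2$, identity (3) would then exclude almost all parities.

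## 4 Rounding by gradient descent

This section shows that training can carry out the rounding. Here the network has no separate bias: inputs and weights lie in $\mathbb R^N$, and (1) is read with $\tilde x=x$. Gradient descent starts at the Gaussian initialization and updates every coordinate of every $\tau_j$.

**Theorem 4.1.** *Let $d\ge d_0$ be odd and let $r\in(0,1]$. There exist $N,\ T_*,\ 1/\kappa\le(d/r)^C$ and distributions $P_S$, indexed by the sets $S\subseteq[d]$ with $|S|$ divisible by $4$, with the following properties.*

*Inputs lie in the unit ball of $\mathbb R^N$, labels are $\pm1$, and the input marginal does not depend on $S$. With probability $1-1/d$, an example is $\big((0,\kappa z,0,\dots,0),\ \chi_S(z)\big)$ for uniform $z\in\{\pm1\}^d$.*

*Let $d^{23}/r^2\le m\le2^d$, and draw $n\ge(d/r)^C$ examples from $P_S$. Use the linear loss $-yF$, or, if $r<1/(\epsilon\sqrt m)$, the hinge loss. Run gradient descent on the empirical risk, with any step size $\gamma\le(r/d)^C\sqrt m/\epsilon$, for $\lfloor T_*\sqrt m/(\epsilon\gamma)\rfloor$ steps. With probability at least $0.9$, all iterates lie in $\mathcal B(r)$, and the last satisfies*
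$$
\max_{z\in\{\pm1\}^d}\Big|\frac{F_\tau(0,z,0,\dots,0)}{\Gamma}-\chi_S(z)\Big|\le\frac C{\sqrt d},
$$
*where $\Gamma\ge\epsilon\sqrt m\,r^2/d^{19}$ does not depend on $S$.*

By homogeneity, the network classifies the whole cube correctly, and its test error is at most $1/d$.

A kernel method outputs a function from an $M$-dimensional space whose law does not depend on $S$. Here $M\le mN$ for the finite width NTK, and $M\le n$ for an arbitrary fixed kernel trained on $n$ examples. There are at least $2^{d-3}$ tasks, so by (3) the squared error on the cube, averaged over tasks, is at least $1-M/2^{d-3}$. Taking signs does not give exact classification either. By Forster (2002), a sign matrix with $a$ orthogonal rows has sign rank at least $\sqrt a$, so the space sign-represents at most $M^2$ parities.

The rounding is driven by the remaining $1/d$ of the distribution. The cube is scaled by $\kappa$ so that its own gradient is negligible. The theorem concerns the learned predictor, and does not assert that the training loss becomes small.

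**The construction.** Set

$$
p:=rd^{-9},\quad T:=d^3,\quad K:=p^{-2},\quad D:=\lceil p^{-7}\rceil,\quad \zeta:=p^{42},\quad N:=1+d+D.
$$

Number the coordinates from $0$, and define

$$
(p_i,\vartheta_i,\kappa_i):=
\begin{cases}
\big(p,\ \tfrac\pi2\mathbf 1[i\in S],\ \zeta^{3/2}\big),&1\le i\le d,\\
(\zeta,\ 0,\ 1),&d<i\le d+D.
\end{cases}
$$

Choose intervals $J_i$ with $[-K,K]\subseteq J_i\subseteq[-2K,2K]$ and endpoints in $p_i(\vartheta_i+2\pi\mathbb Z)$. To draw an auxiliary example, pick $i\in[d+D]$ and $a\in[-2K,2K]$ uniformly, and set

$$
x:=\frac{\kappa_i(e_i-ae_0)}{3K},\qquad \mathbb E[y\mid x]:=\cos(a/p_i-\vartheta_i)\,\mathbf 1[a\in J_i].
$$

Integrating by parts twice gives

$$
\psi_i(w):=\int_{J_i}\cos(a/p_i-\vartheta_i)\,\sigma(w_i-aw_0)\,da
=|w_0|\,p_i^2\Big(1-\cos\Big(\frac{w_i}{p_iw_0}-\vartheta_i\Big)\Big)\mathbf 1\Big[\frac{w_i}{w_0}\in J_i\Big].
$$

The auxiliary examples therefore contribute $Z\psi(w)$ to $\mathbb E[y\,\sigma(\langle w,x\rangle)]$, where

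$$
\psi:=\sum_{i=1}^d\psi_i+\zeta^{-3/2}\sum_{i>d}\psi_i,\qquad Z:=\frac{\zeta^{3/2}}{12K^2d(d+D)}. \tag{5}
$$

Finally, set $\kappa:=Zp^8/(4\sqrt d)$ and $T_*:=T/Z$.

Each node climbs the periodic potential $s\psi$. The first $d$ terms round the coordinates $w_1,\dots,w_d$ to a lattice whose spacing is proportional to $w_0$. The difficulty is that $w_0$ is also trained, and its motion would shift the lattice. The last $D$ terms prevent this. They are shallow but very steep, so they lock the ratios $w_i/w_0$ for $i>d$. Moving $w_0$ then requires moving $D$ other coordinates with it.

Let each gradient step take time $\gamma\epsilon Z/\sqrt m$. Write $w(t)$, for $t\in[0,T]$, for the linearly interpolated path of one node under the linear loss. Let $s$ be its sign and $\omega:=w_0(0)$. The next two lemmas hold on an event of probability $0.99$ over the sample.

**Lemma 4.2.** *If $|\omega|\le d$, then $\|w(t)-w(0)\|\le Cd^{5/2}p$ for all $t\le T$.*

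**Lemma 4.3.** *Let $u$ be the point nearest to $(w_1(0),\dots,w_d(0))$ in the lattice*
$$
p\omega\big((\vartheta_1,\dots,\vartheta_d)+\pi\mathbf 1[s=1](1,\dots,1)+2\pi\mathbb Z^d\big).
$$
*With probability at least $1-Cd^5p^2$ over $w(0)$, $\ |w_i(t)-u_i|\le dp^3$ for all $i\in[d]$ and $t\in[T/2,T]$.*

It remains to compute the mean output of a rounded node.

**Lemma 4.4.** *Let $0<h\le1/d$ and $v\in\mathbb R^d$, and let $u$ be the point of $h(v+2\pi\mathbb Z^d)$ nearest to a standard Gaussian vector. For all $z\in\{\pm1\}^d$,*
$$
\mathbb E\,\sigma(\langle u,z\rangle)=I_0-\sum_{l\ge1}I_l\cos(l\langle v,z\rangle)+O(h^3),
$$
*where the $I_l$ are nonnegative and summable, depend only on $(h,d)$, and satisfy $I_1\ge ch^2/\sqrt d$.*

Nodes of opposite signs round to lattices half a period apart. The constant and the even harmonics cancel between them, and the odd harmonics sum to a positive multiple of $\chi_S(z)$.

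## 5 Open problems

The main question is whether training exploits this mechanism on natural data. Images and tokens lie on grids, but the distributions in Theorem 4.1 are engineered and the polynomial bounds are large. Is there a simple condition on the data under which small movement does force kernel behavior?

A second question concerns the input distribution. The cube has threshold $r_*$, whereas Gaussian inputs have no transition up to radius $1$. What property of a distribution determines the threshold, and how much input noise removes it?

Lastly, what happens with depth? It would be interesting to know whether microscopic changes let a deep random network simulate arbitrary smaller networks of the same depth, and whether discrete inputs are still needed.

## A Deferred proofs from Section 2

**Proof of Lemma 2.2.** Put $\beta(y):=\ell\sin(y/\ell-\theta)$. The map $y\mapsto y-s\beta(y)$ is an increasing bijection of $\mathbb R$. Thus $b'$ is well defined, $|b'-b|\le\ell$, and $b'>y$ exactly when $b>y-s\beta(y)$. Since $\sigma(t+b')=\int_{-t}^\infty\mathbf 1[b'>y]\,dy$,

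$$
\mathbb E[s\,\sigma(t+b')]=\frac12\int_{-t}^\infty\int_{-\beta(y)}^{\beta(y)}G(y+a)\,da\,dy.
$$

Replacing $G(y+a)$ with $G(y)$ changes this by at most

$$
\frac12\int_0^\ell\|G(\cdot+a)+G(\cdot-a)-2G\|_{L_1}\,da\le\frac{\ell^3}6\|G''\|_{L_1}.
$$

Integration by parts gives

$$
\int_{-t}^\infty\beta(y)G(y)\,dy=\ell^2G(t)\cos(t/\ell+\theta)+\ell^2\int_{-t}^\infty\cos(y/\ell-\theta)G'(y)\,dy.
$$

A second integration by parts bounds the last term by $\ell^3(\|G'\|_\infty+\|G''\|_{L_1})$. The claim follows from $\|G'\|_\infty\le1/4$ and $\|G''\|_{L_1}=4G(1)\le1$. ∎

**Proof of Theorem 2.1.** Assume $A>0$. By convexity and symmetry, there is a distribution over $(\xi,\theta)$ with

$$
\|\tilde x\|f(x)=A\,\mathbb E\cos(\langle\xi,x\rangle+\theta)\qquad\text{for }x\in X.
$$

Choose $\ell$ so that $\epsilon\sqrt m\,\ell^2=\sqrt{2\pi}A$. For each node independently, draw $(\xi,\theta)$, round $w$ to the nearest $u\in\ell(\xi+2\pi q\mathbb Z^d)$, define $b'$ by Lemma 2.2, and set $\tau:=(u,b')$. Then

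$$
\|\tau-\tilde w\|\le\pi q\sqrt d\,\ell+\ell\le(\pi+1)q\sqrt d\,\ell\le r,
$$

and in particular $\ell\le r/4$.

Fix $x\in X$. The subtracted term in (1) has mean zero. Conditioning on $(w,\xi,\theta)$, Lemma 2.2 and (2) give

$$
\Big|\mathbb E F_\tau(x)-\sqrt{2\pi}A\;\mathbb E\big[G(\langle u,x\rangle)\cos(\langle\xi,x\rangle+\theta)\big]\Big|\le2\sqrt{2\pi}A\ell.
$$

Next, $|G(\langle u,x\rangle)-G(\langle w,x\rangle)|\le r/4$. Moreover $w$ is independent of $(\xi,\theta)$, and $\mathbb E\,G(\langle w,x\rangle)=1/(\sqrt{2\pi}\|\tilde x\|)$. Therefore

$$
|\mathbb EF_\tau(x)-f(x)|\le\sqrt{2\pi}A\,(r/4+2\ell)\le2Ar.
$$

The $m$ summands in (1) are independent and bounded by $\sqrt2r$. Hoeffding's inequality and a union bound give

$$
\max_{x\in X}|F_\tau(x)-\mathbb EF_\tau(x)|\le2\epsilon r\sqrt{\ln(2|X|/\eta)}
$$

with probability at least $1-\eta$. This probability includes the auxiliary draws, so a suitable $\tau$ exists with at least the same probability over the initialization alone. ∎

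**Proof of Lemma 2.3.** A product of two cosines is an average of two cosines, which gives the first inequality.

For the second, consider the triangle wave

$$
\Lambda_M(t):=\operatorname{dist}(t,2M\mathbb Z)=\frac M2-\frac{4M}{\pi^2}\sum_{l\ge1\text{ odd}}\frac{\cos(\pi lt/M)}{l^2}.
$$

Its nonconstant coefficients have absolute sum $M/2$. On $[-M,M]$, both $|t|=\Lambda_M(t)$ and $t=\Lambda_{2M}(t+M)-M$ thus have cosine expansions with absolute coefficient sum $M$. The same bound holds for their average $\sigma(t)$. Take $t=\langle v,\tilde x\rangle$ and $M=\sqrt2\|v\|$.

The third inequality follows from the second and $\|\tilde x\|=\sqrt{2\pi}\,\mathbb E\,\sigma(\langle\tilde w,\tilde x\rangle)$.

Lastly, $\chi_S(x)=\cos\big(\frac\pi2\sum_{i\in S}(1-\sqrt d\,x_i)\big)$ on $Q$, and the Fourier norm dominates the uniform norm. ∎

## B Deferred proofs from Section 3

**Proof of Lemma 3.2.** For $j\ne l$, let $W:=[w_j,w_l]/\sqrt d\in\mathbb R^{d\times2}$. By standard Gaussian tail bounds, with probability at least $1-1/(2m)$ every pair satisfies:

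- the singular values of $W$ lie in $[3/4,5/4]$;
- $\|w_j\|_\infty\le C\sqrt{\ln m}$;
- $|\langle w_j,w_l\rangle|\le C\sqrt{d\ln m}$.

Since $r\le1$ and $\ln m\le d^{1/10}$, the first part follows.

For the second part, fix $v\ne0$. The coordinates of $Wv$ are independent Gaussians with standard deviation $\varsigma:=\|v\|/\sqrt d$. Their density modulo $\pi$ is at most

$$
\frac1{\varsigma\sqrt{2\pi}}+\frac1\pi\le\frac1{\min\{\varsigma,1\}}.
$$

So each coordinate is at distance at least $\min\{\varsigma,1\}/4$ from $\pi\mathbb Z$ with probability at least $1/2$. By Hoeffding's inequality, this holds for at least $d/4$ coordinates except with probability $e^{-d/8}$, and then

$$
\operatorname{dist}(Wv,\pi\mathbb Z^d)\ge\tfrac18\min\{\|v\|,\sqrt d\}.
$$

Take a union bound over all pairs and over a $\frac1{50}$-net of $\{1\le\|v\|\le d\sqrt m\}$. The failure probability is at most $Cd^2m^3e^{-d/8}\le1/(2m)$. Since $\|W\|\le5/4$, the inequality extends to the whole annulus with constant $1/16$. It also holds for $\|v\|\le1$, where $\|Wv\|<\pi/2$ and the distance equals $\|Wv\|$.

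Replacing $(w_j,w_l)$ with $(u,u')$ moves $Wv$ by at most $\sqrt2r\|v\|/\sqrt d$. When $\|v\|\le d/(50r)\le d\sqrt m$ and $d\ge d_0$, this is at most $\frac1{32}\min\{\|v\|,\sqrt d\}$. ∎

**Proof of Theorem 3.1.** Work on the event of Lemma 3.2. Set $\lambda_0:=d^{1/10}$ and $\lambda_1:=d/(100r)$, and split the integral in (4) over the three intervals

$$
(0,\lambda_0],\qquad(\lambda_0,\lambda_1],\qquad(\lambda_1,\infty).
$$

For each such interval $I$, let $\sigma_I$ be the corresponding part of $\sigma$. Let $F_I=\frac\epsilon{\sqrt m}\sum_js_jg_j$ be (1) with $\sigma_I$ in place of $\sigma$, so that

$$
g_j(x)=\frac1\pi\int_I\frac{\cos(\lambda\langle\tilde w_j,\tilde x\rangle)-\cos(\lambda\langle\tau_j,\tilde x\rangle)}{\lambda^2}\,d\lambda.
$$

Let $\Pi$ denote $\Pi_{>k}$ for the first interval, and the identity for the other two. Since $\Pi_{>k}$ annihilates the linear term of (4),

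$$
\|\Pi_{>k}F_\tau\|\le\sum_I\|\Pi F_I\|.
$$

The sine integral is bounded, so $\sigma_I$ is $C$-Lipschitz. The diagonal terms of $\|\Pi F_I\|^2$ therefore satisfy $\|\Pi g_j\|^2\le Cr^2$.

For the off-diagonal terms, write $E_u(x):=\exp(\mathrm i\langle u,x\rangle)$. Each cosine above is a combination of two functions $E_{\pm\lambda u}$ with coefficients of modulus $1/2$. Hence, for $j\ne l$, $|\langle\Pi g_j,\Pi g_l\rangle|$ is at most a constant times the supremum of

$$
\mathcal J_I:=\iint_{I\times I}\big|\langle\Pi E_{\lambda u},\Pi E_{\pm\mu u'}\rangle\big|\,\frac{d\lambda\,d\mu}{\lambda^2\mu^2}
$$

over the sign and over $u,u'$ as in Lemma 3.2. It suffices to prove

$$
\mathcal J_I\le C(m^{-2}+\lambda_1^{-4}). \tag{6}
$$

Indeed, (6) gives $\|\Pi F_I\|^2\le C\epsilon^2(r^2+1/m+m\lambda_1^{-4})$, and $1/m\le r^2$.

Put $y:=\lambda u/\sqrt d$ and $y':=\pm\mu u'/\sqrt d$. On the cube, $E_{\lambda u}(x)=\prod_i(\cos y_i+\mathrm i\operatorname{sgn}(x_i)\sin y_i)$. So the inner product of the degree $n$ parts of $E_{\lambda u}$ and $E_{\pm\mu u'}$ is the coefficient of $\rho^n$ in

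$$
H(\rho):=\prod_{i=1}^d\big(\cos y_i\cos y_i'+\rho\sin y_i\sin y_i'\big).
$$

*Low frequencies.* Here $|y_i|,|y_i'|\le Cd^{-0.35}$, and so $a_i:=\tan y_i\tan y_i'=y_iy_i'(1+O(d^{-0.7}))$. The first part of Lemma 3.2 gives

$$
\Big|\sum_ia_i\Big|\le C\lambda\mu\,d^{-0.45},\qquad\sum_ia_i^2\le C(\lambda\mu)^2d^{-0.9}.
$$

Set $R:=d^{0.45}/(\lambda\mu)\ge d^{1/4}$. On the complex circle $|\rho|=R$,

$$
|H(\rho)|\le\prod_i|1+\rho a_i|\le\exp\Big(R\Big|\sum_ia_i\Big|+\frac{R^2}2\sum_ia_i^2\Big)\le C.
$$

By Cauchy's estimate and $d^{-k/4}\le m^{-2}$, the coefficients of degree above $k$ have absolute sum at most

$$
CR^{-k-1}\le C(\lambda\mu)^2d^{-0.9}d^{-(k-1)/4}\le C(\lambda\mu)^2d^{-0.65}m^{-2}.
$$

The square $I\times I$ has area $d^{0.2}$, so $\mathcal J_I\le Cm^{-2}$.

*Middle frequencies.* Let $v:=(\lambda,\mp\mu)$. Since $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$,

$$
|H(1)|=\prod_i|\cos(y_i-y_i')|\le e^{-\Delta(v)^2/2}. \tag{7}
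$$

Here $\lambda_0\le\|v\|\le2\lambda_1$, so Lemma 3.2 bounds (7) by $\exp(-cd^{1/5})\le m^{-2}$. Thus $\mathcal J_I\le m^{-2}$.

*High frequencies.* Let $B$ be any closed square of side $\lambda_1$, and let $v_0$ minimize $\Delta$ on $B$. The function $\Delta$ is even and subadditive, so for $v\in B$,

$$
2\Delta(v)\ge\Delta(v)+\Delta(v_0)\ge\Delta(v-v_0)\ge\tfrac1{32}\min\{\|v-v_0\|,\sqrt d\}.
$$

Consequently $\int_Be^{-\Delta^2/2}\le C+\lambda_1^2e^{-cd}\le C$. Tiling $I\times I$ with such squares and using (7),

$$
\mathcal J_I\le C\sum_{a,b\ge1}(a\lambda_1)^{-2}(b\lambda_1)^{-2}\le C\lambda_1^{-4}.
$$

This proves (6). ∎

**Proof of Proposition 3.3.** Expand $\|\Pi_{>k}F_\tau\|^2$ over pairs of nodes, without splitting frequencies. The diagonal terms are again at most $Cr^2$.

Each function $\sigma(\langle u,x\rangle+b)$ has variance at most $\|u\|^2/d\le4$. For distinct nodes, the correlation $\rho$ between $\langle u,x\rangle$ and $\langle u',x\rangle$ satisfies $|\rho|\le d^{-1/4}$ by Lemma 3.2. Their normalized Hermite polynomials of degree $n$ have inner product $\rho^n$. So each off-diagonal term is at most $Cd^{-(k+1)/4}\le Cm^{-2}$, and the total is at most $C\epsilon^2(r^2+1/m)\le C\epsilon^2r^2$. ∎

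## C Deferred proofs from Section 4

The range of $m$ in Theorem 4.1 is empty unless $p\ge2^{-d/2}$, so assume this. Set $\nu:=p^8$ and $\beta:=p^{14}$. The first step is to express gradient descent as a perturbed flow.

Let $\hat g(w)$ be the sample mean of $yx\,\mathbf 1[\langle w,x\rangle\ge0]$. Under the linear loss, each node follows the update

$$
w\leftarrow w+\frac{\gamma\epsilon}{\sqrt m}\,s\,\hat g(w).
$$

By (5), the auxiliary examples contribute $Z\nabla\psi(w)$ to $\mathbb E\hat g(w)$. At $w_0=0$ this holds with the convention $\nabla\psi=0$, since the cosine is orthogonal to affine functions on $J_i$. The cube contributes at most $\kappa\sqrt d=Z\nu/4$ in norm.

The VC bound for halfspaces, applied to each coordinate, gives $\sup_w\|\hat g(w)-\mathbb E\hat g(w)\|\le CN/\sqrt n\le Z\nu/4$ with probability $0.99$. On this event,

$$
\sup_w\|\hat g(w)/Z-\nabla\psi(w)\|\le\nu/2.
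$$

The explicit formula for $\psi_i$ shows that $\|\nabla\psi\|\le p^{-C}$ everywhere. It also shows that $\nabla\psi$ is $p^{-C}$-Lipschitz on each halfspace $\{\pm w_0\ge\beta/2\}$, because $\psi_i$ and its gradient vanish when $w_i/w_0$ is an endpoint of $J_i$.

The step size restriction therefore ensures two things. Each step has length at most $\beta/2$, and

$$
\dot w=s\nabla\psi(w)+e(t)\quad\text{with }\|e(t)\|\le\nu,\qquad\text{whenever }|w_0(t)|\ge\beta. \tag{8}
$$

Note also that $0\le\psi(w)\le(2dp^2+2D\zeta^{1/2})|w_0|\le3dp^2|w_0|$.

On any interval $[t_1,t_2]\subseteq[0,T]$ where $|w_0|\ge\beta$, equation (8) gives

$$
\frac d{dt}\,s\psi(w)=\langle\dot w-e,\dot w\rangle\ge\frac{\|\dot w\|^2-\nu^2}2.
$$

Let $L$ be the length of the path over this interval. Integrating and applying Cauchy–Schwarz,

$$
\frac{L^2}T\le\int_{t_1}^{t_2}\|\dot w\|^2\,dt\le6dp^2\max\{|w_0(t_1)|,|w_0(t_2)|\}+\nu^2T. \tag{9}
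$$

**Proof of Lemma 4.2.** If $|w_0(t_1)|\le d$, then (9) gives $L^2\le6d^4p^2(d+L)+\nu^2T^2$, and so $L\le Cd^{5/2}p$. This handles the path before its first visit to $\{|w_0|\le\beta\}$ and after its last visit. If there is no visit, it handles the whole path.

Between those two times, every excursion into $\{|w_0|>\beta\}$ starts and ends with $|w_0|=\beta$. By (9), it has length at most $\sqrt\beta$. Thus $|w_0|\le2\sqrt\beta$ throughout this period.

For $i\ge1$, the derivative $\partial_i\psi$ vanishes when $|w_i|>2K|w_0|$. Allowing for the length of one step, coordinate $i$ has speed at most $\nu$ whenever $|w_i|>7K\sqrt\beta$. Each coordinate therefore changes by at most $14K\sqrt\beta+\nu T\le Cp^5$ during this period. The total displacement in the period is at most $C\sqrt N\,p^5\le p$. ∎

**Proof of Lemma 4.3.** For $i\in[d]$, define the phase $\phi_i(t):=w_i(t)/(p\omega)-\vartheta_i$. Call the node *good* if

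$$
|\omega|\ge d^5p^2,\qquad\|w(0)\|_\infty\le d,\qquad\sum_{i>d}w_i(0)^2\ge D/2,\qquad\min_{i\in[d]}\operatorname{dist}(\phi_i(0),\pi\mathbb Z)\ge p^2.
$$

Given $\omega$ with $|\omega|\le d$, each $\phi_i(0)$ has density at most $1$ modulo $\pi$. Together with Gaussian tail bounds, this shows that the node is good with probability at least $1-Cd^5p^2$. Assume it is good.

*The coordinate $w_0$ stays away from zero.* If the path length ever reached $|\omega|/2$, then (9) would give $\omega^2/4\le9d^4p^2|\omega|+\nu^2T^2$. This contradicts $|\omega|\ge d^5p^2$. Hence $|w_0|\ge|\omega|/2$ throughout, (8) holds on $[0,T]$, and $\int_0^T\|\dot w\|^2\le1$.

By Lemma 4.2, $\|w(t)\|_\infty\le2d$. The ratios $\rho_i:=w_i/w_0$ therefore satisfy $|\rho_i|\le K$ and $|\dot\rho_i|\le K^2\|\dot w\|$. In particular, the indicators in $\psi$ all equal $1$.

*The last $D$ ratios are locked.* For $i>d$, (8) gives

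$$
\zeta^{-1/2}|\sin(\rho_i/\zeta)|=|\partial_i\psi|\le\|\dot w\|+\nu.
$$

It follows that

$$
\int_0^T|\sin(\rho_i/\zeta)|\,|\dot\rho_i|\,dt\le2\zeta^{1/2}K^2=2p^{17}.
$$

The integral of $|\sin(\cdot/\zeta)|$ over an interval of length $a$ is at least $2a/\pi-2\zeta$. So $|\rho_i(t)-\rho_i(0)|\le Cp^{17}$, and $1+\sum_{i>d}\rho_i^2$ changes by at most $CDKp^{17}\le Cp^8$.

*The coordinate $w_0$ barely moves.* Define

$$
U:=w_0^2+\sum_{i>d}w_i^2=w_0^2\Big(1+\sum_{i>d}\rho_i^2\Big).
$$

Since $\psi$ is positively homogeneous, $\langle w,\nabla\psi\rangle=\psi$. Also $|\partial_i\psi|\le p$ for $i\in[d]$. Therefore

$$
\tfrac12|\dot U|\le\Big|\psi-\sum_{i=1}^dw_i\,\partial_i\psi\Big|+\nu\sqrt U\le Cd^2p.
$$

Thus $U$ changes by at most $Cd^5p\le1$, whereas $U(0)\ge D/2$. Combined with the previous step, this gives $|w_0(t)/\omega-1|\le Cp^7$.

*The first $d$ coordinates are rounded.* For $i\in[d]$, the last bound gives $|\rho_i/p-\vartheta_i-\phi_i|\le CKp^6=Cp^4$. So (8) becomes

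$$
|\omega|\,\dot\phi_i=s\sin\phi_i+O(p^4).
$$

While $\phi_i$ is at distance at least $p^2$ from $\pi\mathbb Z$, the error is at most half the drift. Hence $\phi_i$ moves toward the nearest point of $\pi\mathbf 1[s=1]+2\pi\mathbb Z$, with speed at least $|\sin\phi_i|/(2d)$. It comes within $p^2$ of that point by time $Cd\ln(1/p)\le T/2$, and cannot leave afterwards. Multiplying by $p|\omega|\le pd$ gives the claim. ∎

**Proof of Lemma 4.4.** By symmetry of the Gaussian, assume $z=(1,\dots,1)$, and write $Y:=\langle u,z\rangle$.

Let $\varrho$ be the convolution of $G$ with the uniform density on $[-\pi h,\pi h]$. Its characteristic function is

$$
\hat\varrho(\lambda)=e^{-\lambda^2/2}\,\frac{\sin(\pi h\lambda)}{\pi h\lambda}.
$$

The coordinate $u_i$ equals each $y\in h(v_i+2\pi\mathbb Z)$ with probability exactly $2\pi h\,\varrho(y)$. By Poisson summation,

$$
\mathbb Ee^{\mathrm i\lambda u_i}=\sum_{l\in\mathbb Z}\hat\varrho(\lambda-l/h)\,e^{\mathrm ilv_i}.
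$$

Differentiating at $\lambda=0$ and using $d\le1/h$ gives $\mathbb EY=O(h^3)$.

When $|\lambda-l/h|\le1/(2h)$, the terms other than the $l$th sum to $O(e^{-1/(8h^2)})$. Multiplying over the independent coordinates,

$$
\mathbb E\cos(\lambda Y)=\hat\varrho(\lambda-l/h)^d\cos(l\langle v,z\rangle)+O\big(de^{-1/(8h^2)}\big).
$$

Insert this into (4). For $\lambda>h^5$, the error integrates to $O(h^3)$. For $\lambda\le h^5$, both $(1-\mathbb E\cos\lambda Y)/\lambda^2$ and $(1-\hat\varrho(\lambda)^d)/\lambda^2$ are $O(d^2)$ by second moment bounds, so this range also contributes $O(h^3)$.

The constant $1$ in (4) and the window $l=0$ together give a nonnegative term $I_0$, which is independent of $v$. The other windows give

$$
I_l=\frac1\pi\int_{-1/(2h)}^{1/(2h)}\frac{\hat\varrho(t)^d}{(t+l/h)^2}\,dt.
$$

The integrand is positive, and $\hat\varrho(t)^d\ge1/2$ for $|t|\le c/\sqrt d$. The stated properties of the $I_l$ follow. ∎

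**Proof of Theorem 4.1.** Consider first the linear loss. Since $m\le2^d$, all nodes have $|\omega_j|\le d$ except with probability $2^{d+1}e^{-d^2/2}$. Lemma 4.2 then places all iterates in $\mathcal B(r)$.

On $\mathcal B(r)$, every input in the unit ball has $|F_\tau(x)|\le\epsilon\sqrt m\,r$. When this is less than $1$, the hinge loss has the same gradients as the linear loss, and so produces the same iterates.

Let $g_j\in\mathbb R^d$ collect coordinates $1,\dots,d$ of the $j$th initial weight, and let $u_j$ be its rounding from Lemma 4.3. Define the independent variables

$$
Y_j(z):=s_j\big[\sigma(\langle u_j,z\rangle)-\sigma(\langle g_j,z\rangle)\big],\qquad\text{which satisfy}\quad|Y_j(z)|\le\pi dp|\omega_j|.
$$

*The mean.* Condition on $(\omega,s)$ with $|\omega|\le d$, and apply Lemma 4.4 with $h=p|\omega|$. Since $4$ divides $|S|$ and $d$ is odd, the shift $v$ of the lattice in Lemma 4.3 satisfies

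$$
\cos(l\langle v,z\rangle)=(-s\,\chi_S(z))^l.
$$

Multiplying by $s$ and averaging cancels $I_0$ and the even harmonics. The event $|\omega|>d$ contributes at most $Cdp\,e^{-d^2/2}\le p^3$. Therefore

$$
\mathbb EY_j(z)=\Gamma_0\,\chi_S(z)+O(p^3),\qquad\Gamma_0:=\mathbb E_\omega\Big[\mathbf 1[|\omega|\le d]\sum_{l\text{ odd}}I_l\Big]\ge\frac{cp^2}{\sqrt d},
$$

and $\Gamma_0$ does not depend on $S$.

*Sampling error.* The $Y_j(z)$ are sub-Gaussian with parameter $Cdp$, and $m\ge d^5/p^2$. By a union bound over $z$, with probability at least $1-e^{-d}$,

$$
\max_z\Big|\frac1m\sum_jY_j(z)-\mathbb EY_1(z)\Big|\le Cdp\sqrt{d/m}\le Cp^2/d.
$$

*Rounding error.* The last iterate occurs at a time in $[T/2,T]$. For a good node, Lemma 4.3 shows that its summand in (1) differs from $Y_j(z)$ by at most $d^2p^3$. For any other node, Lemma 4.2 bounds the difference by $Cd^3p$. By Markov's inequality, with probability $0.99$ the fraction of nodes which are not good is at most $Cd^5p^2$. The average difference is then at most $Cd^8p^3\le Cp^2/d$.

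Altogether, with probability at least $0.9$,

$$
\max_z\Big|\frac{F_\tau(0,z,0,\dots,0)}{\epsilon\sqrt m}-\Gamma_0\,\chi_S(z)\Big|\le\frac{Cp^2}d\le\frac{C\,\Gamma_0}{\sqrt d}.
$$

Setting $\Gamma:=\epsilon\sqrt m\,\Gamma_0\ge\epsilon\sqrt m\,r^2/d^{19}$ completes the proof. ∎
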